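# Robust Tests for Factor-Augmented Regressions when the Blocks Are Chosen with Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecast comparison tests based on cross-section averages (CAs) treat the division of the predictors into blocks as exogenous. We determine how much of this division can be left to the data. With $M$ series, $T$ periods and redundant averages, the tests keep their size under every reclassification of at most $K$ series if and only if $K^2\log(eM/K)=o(M\sqrt T)$. A vanishing share of the series can therefore force a rejection once $M$ is large relative to $\sqrt T$. We obtain this threshold, and the exact distortion at it, for Gaussian idiosyncratic components with serial and cross-sectional dependence. Under independence and unrestricted regrouping, the distortion is the value of a Gaussian quantisation problem. Finally, a ridge penalty makes the tests valid simultaneously over all groupings, signs and diversified weights. This needs neither normality nor a restriction on $M/T$, and it costs no local power.

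**JEL Classification:** C12; C38; C53.

**Keywords:** Forecast evaluation; cross-section averages; data snooping; redundant factors; ridge regression.

## 1 Introduction

Large macroeconomic datasets arrive sorted into blocks, such as prices, credit or labour market indicators. Averaging within each block gives a simple set of diffusion indexes (see Pesaran, 2006; Karabiyik and Westerlund, 2021; Stauskas and Westerlund, 2022). Morico and Stauskas (2025), henceforth MS, show that these CAs can replace the latent factors in the accuracy and encompassing tests of Pitarakis (2023, 2025). Their central finding is that averages in excess of the number of factors have no asymptotic effect, so that all available blocks may be used.

That finding rests on the premise that the blocks are given exogenously. In practice somebody has to draw them. Wages can be filed under national accounts or labour costs, and house prices under prices or financial variables. These decisions are usually made when the evaluation sample is already known. In this article, we ask how many series can be reclassified with hindsight before the tests fail. One might expect no damage at all, because the null distribution of the statistics is generated by the squared forecast errors and is asymptotically unaffected by the predictors.

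We obtain three results.

1. With redundant averages, the tests withstand $K$ reclassifications if and only if $K^2\log(eM/K)=o(M\sqrt T)$. We derive the exact distortion at this boundary and the limit law of the smallest number of moves that produces a rejection.
2. If all groupings are admissible, the critical panel size is $M\asymp\sqrt T$. The largest of the exponentially many statistics is then still normal with unit variance, and its mean solves a quantisation problem.
3. A ridge penalty of order between $\sqrt T$ and $T$ removes the problem for every $M$. Blocks, signs and weights may then be chosen from the full sample, and standard normal critical values remain valid.

The vulnerability in the first result comes entirely from the redundant averages. Without them, a fixed share of the series can be moved at no cost, however large the panel is.

The closest result on these statistics is due to Gonzalo and Pitarakis (2023, Remark 1). They observe that statistics of this type coincide asymptotically across a fixed pool of candidate predictors. The reality checks of White (2000) and Clark and McCracken (2012) also concern a fixed number of models, and Inoue and Kilian (2004) stress that out-of-sample evaluation does not by itself prevent data mining. Fan and Liao (2022) allow redundant weighted averages, but require weights that are independent of the idiosyncratic components. Margaritella and Stauskas (2024) cover the particular weights produced by recursive principal components. We allow arbitrary dependence of the weights on the sample, including future values of the target.

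The idea that sorting into groups can manufacture significance belongs to Lo and MacKinlay (1990), who study in-sample asset pricing tests. Novy-Marx (2015) treats combinations of selected signals, and Fan, Shao and Zhou (2018) treat maximal spurious correlations with freely weighted sparse predictors. In our problem each series has a prescribed weight, the forecasts are recursive, and the factors conceal all but the redundant directions. These features determine the threshold and its constant, which to our knowledge are new.

Section 2 describes the setup, Section 3 gives the results, Section 4 evaluates the limits numerically and Section 5 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ and $\|\cdot\|_{sp}$ for the Frobenius and spectral norms, $\preceq$ for the positive semidefinite order, $\boldsymbol\iota_j$ for the $j$-th coordinate vector and $\mathbf 1$ for a vector of ones. Further, $\Phi$ is the standard normal distribution function, $C$ and $c$ are generic positive constants, and $\asymp$ denotes equal order. "W.p.a.1" means with probability approaching one. Limits are taken as $(M,T)\to\infty$.

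## 2 Econometric Setup

Let $\mathbf z_t=(\mathbf w_t',\mathbf f_t')'\in\mathbb R^{q+r}$ collect the observed predictors and the latent factors, and let

$$
y_{t+1}=\boldsymbol\theta'\mathbf w_t+\boldsymbol\alpha'\mathbf f_t+u_{t+1},\qquad x_{i,t}=\boldsymbol\lambda_i'\mathbf f_t+e_{i,t},\quad i=1,\dots,M .
$$

The null hypothesis is $\boldsymbol\alpha=\mathbf 0$. We stack the panel in $\mathbf x_t,\mathbf e_t\in\mathbb R^M$. There is a fixed number $m\ge2$ of blocks, each of size $N=M/m$. A *grouping* is a map $g:\{1,\dots,M\}\to\{1,\dots,m\}$ that takes each value $N$ times. Its CAs are

$$
\widehat{\mathbf f}_t(g)=\frac1N\sum_{i=1}^M\boldsymbol\iota_{g(i)}x_{i,t}=\overline{\boldsymbol\Lambda}(g)'\mathbf f_t+N^{-1/2}\boldsymbol\xi_t(g),
$$

where $\overline{\boldsymbol\Lambda}(g)=N^{-1}\sum_i\boldsymbol\lambda_i\boldsymbol\iota_{g(i)}'$ and $\boldsymbol\xi_t(g)=N^{-1/2}\sum_i\boldsymbol\iota_{g(i)}e_{i,t}$. Put $\boldsymbol\Sigma(g)=\mathrm{Var}(\boldsymbol\xi_t(g))$.

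Let $g_0$ be a non-random reference grouping, and let $\mathcal G_K$ contain the groupings that differ from it in at most $K$ series. Thus $\mathcal G_M$ contains all groupings. The scope for manipulation will be measured by

$$
R_K=\frac{K^2}{N}\log\frac{eM}{K},\qquad R_0=0,
$$

which increases in $K$ up to $R_M=mM$.

### 2.1 Test Statistics in Nested Regressions

Forecasts are made at $t=k_0,\dots,T-1$, where $k_0=\lfloor\pi_0T\rfloor$, $\pi_0\in(0,1)$ and $n=T-k_0$. Sums over $t$ without limits run over these dates. Let $\widetilde u_{1,t+1}$ and $\widehat u_{2,t+1}(g)$ be the recursive least squares (LS) forecast errors based on $\mathbf w_t$ and on $(\mathbf w_t',\widehat{\mathbf f}_t(g)')'$. Every statistic in MS can be written as

$$
s(g)=\frac{1}{\gamma\widehat\phi(g)\sqrt n}\sum_t\Big[a_t\widetilde u_{1,t+1}^2-b_t\widehat u_{2,t+1}^2(g)+p\,b_t\big(\widetilde u_{1,t+1}-\widehat u_{2,t+1}(g)\big)^2\Big],\tag{2.1}
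$$

where $p\in\{0,1\}$ and $\widehat\phi^2(g)$ is the sample variance of the $\widehat u_{2,t+1}^2(g)$.

- The encompassing statistic $s_1$ has $p=1$ and $a_t=1-b_t$. Here $b_t=n/(4m_0)$ on the first $m_0=\lfloor n\mu_0\rfloor$ dates and $b_t=n/(4(n-m_0))$ afterwards, with $\mu_0\ne1/2$.
- The accuracy statistic $s_2$ has $p=0$, $a_t=(n/l_1)\mathbb I(t<k_0+l_1)$ and $b_t=(n/l_2)\mathbb I(t<k_0+l_2)$, where $l_j=\lfloor n\lambda_j^0\rfloor$ and $\lambda_1^0\neq\lambda_2^0$.
- The statistics $s_3$ and $s_4$ average these weights over $l_1$ or $l_2$. The power-enhanced versions $s_2^P,s_3^P,s_4^P$ set $p=1$.

We use only the following common properties. The weights are non-random, with uniformly bounded values and total variation. Also, $\sum_ta_t=\sum_tb_t$ and $n^{-1}\sum_t(a_t-b_t)^2\to\gamma^2>0$. Lastly, $b_{\lfloor\kappa T\rfloor}\to b(\kappa)\ge0$ in $L^1[\pi_0,1]$, with $\int b>0$. We denote by $s_f$ the infeasible statistic that uses $\mathbf f_t$ itself. The tests reject for large values.

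### 2.2 Assumptions

**Assumption 1.** $\{u_t\}$ is stationary and ergodic, with a law that does not depend on $(M,T)$. For $\mathcal F_t=\sigma(\mathbf z_s,\mathbf e_s,u_s:s\le t)$, we have $\mathbb E(u_{t+1}|\mathcal F_t)=0$ and $\mathbb E(u_{t+1}^2|\mathcal F_t)=\sigma^2$. Also, $\phi^2=\mathrm{Var}(u_t^2)\in(0,\infty)$.

**Assumption 2.** For some $\tau\in[0,1)$ and a positive definite matrix $\boldsymbol\Sigma_{ZZ}$,

$$
\max_{t\le T}\Big\|\frac1{T^{1+\tau}}\sum_{s<t}\mathbf z_s\mathbf z_s'-\frac tT\boldsymbol\Sigma_{ZZ}\Big\|=o_p(1),\qquad\max_{t\le T}\Big\|\frac1{T^{(1+\tau)/2}}\sum_{s<t}\mathbf z_su_{s+1}\Big\|=O_p(1).
$$

**Assumption 3.** $\{\mathbf e_t\}$ is a centred stationary Gaussian process, independent of $\{\mathbf z_t,u_t\}$. The covariance matrix of $(\mathbf e_1',\dots,\mathbf e_T')'$ has eigenvalues in $[1/C,C]$. Moreover, $|\mathrm{Cov}(e_{i,t},e_{i,t+k})|\le\varrho_k$ for a fixed summable sequence $\varrho_k$.

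**Assumption 4.** The loadings are non-random and $\max_i\|\boldsymbol\lambda_i\|\le C$.

**Assumption 5.**

(a) $\overline{\boldsymbol\Lambda}(g_0)\to\boldsymbol\Lambda$ with $\mathrm{rk}(\boldsymbol\Lambda)=r$, and $\boldsymbol\Sigma(g_0)\to\boldsymbol\Sigma_{ee}$.

(b) $\sigma_i^2=\mathrm{Var}(e_{i,t})\le\sigma_e^2$. For every $\epsilon>0$, the share of series with $\sigma_i\ge(1-\epsilon)\sigma_e$ is eventually bounded away from zero in each block of $g_0$.

**Assumption 6.** $\boldsymbol\alpha=T^{-1/4-\tau/2}\boldsymbol\alpha^0$ for a fixed $\boldsymbol\alpha^0$, possibly zero.

Assumptions 1, 4, 5(a) and 6 are close to those of MS. Assumption 2 covers stationary ($\tau=0$) and mildly integrated predictors. Its limit is linear in $t/T$, as in Gonzalo and Pitarakis (2023, Assumption 2B). Assumption 3 permits heteroskedasticity across series, cross-sectional dependence and serial correlation for every $\tau$. Its normality requirement is dropped in Theorem 3. Assumption 5(b) says that $\sigma_e^2$ is the upper end of the variances in each block.

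## 3 Main Results: Statistics under Regrouping

We first describe how a grouping enters the statistics. For $\psi\in L^2[0,1]$ and $\Psi(\kappa)=\int_0^\kappa\psi$, define

$$
Q(\psi)=\int_{\pi_0}^1b(\kappa)\Big[\frac{2\Psi(\kappa)\psi(\kappa)}{\kappa}-(1-p)\frac{\Psi(\kappa)^2}{\kappa^2}\Big]d\kappa .
$$

This is the quadratic form of a compact operator, since its kernel is bounded. Let $\chi_1\ge\chi_2\ge\dots$ be its positive eigenvalues, followed by zeros if there are finitely many. Then $\chi_1\ge Q(1)=(1+p)\int b>0$, and $Q(1)\ge1-\pi_0$ for all the statistics listed above. For an integer $J$, let $\mathbf Q_J$ be the matrix of $Q$ on the orthonormal functions $\psi_l=\sqrt J\,\mathbb I((l-1)/J\le\kappa<l/J)$, $l\le J$. By compactness and Weyl's inequality, its positive eigenvalues $\chi_l^{(J)}$, padded with zeros, converge to $\chi_l$ uniformly in $l$.

Let $I_l=\{t\ge1:(l-1)/J\le t/T<l/J\}$. The score $\mathbf h_i\in\mathbb R^J$ records the chance correlation of series $i$ with the next error in each subperiod:

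$$
h_{i,l}=\frac{\sqrt J}{\sigma\sqrt T}\sum_{t\in I_l}e_{i,t}u_{t+1},\qquad\mathbf B(g)=\frac1{\sqrt N}\sum_{i=1}^M\boldsymbol\iota_{g(i)}\mathbf h_i' .
$$

With $\boldsymbol\Sigma_{f.w}=\boldsymbol\Sigma_{ff}-\boldsymbol\Sigma_{fw}\boldsymbol\Sigma_{ww}^{-1}\boldsymbol\Sigma_{wf}$ formed from the blocks of $\boldsymbol\Sigma_{ZZ}$, put

$$
\boldsymbol\Pi(g)=\big[\boldsymbol\Sigma(g)+NT^\tau\,\overline{\boldsymbol\Lambda}(g)'\boldsymbol\Sigma_{f.w}\overline{\boldsymbol\Lambda}(g)\big]^{-1}.
$$

**Lemma 1.** *Let Assumptions 1–3 hold, $\boldsymbol\alpha=\mathbf 0$ and $R_K=O(\sqrt T)$.*

*(a) $s_f\to_d\mathcal N(0,1)$ and $\max_{g\in\mathcal G_K}|s(g)-s_f|=O_p(R_K/\sqrt T)+o_p(1)$.*

*(b) If $R_K\asymp\sqrt T$, then for each fixed $J$, w.p.a.1,*

$$
\max_{g\in\mathcal G_K}\Big|\gamma\phi\sqrt n\,\big(s(g)-s_f\big)-\sigma^2\,\mathrm{tr}\big[\boldsymbol\Pi(g)\mathbf B(g)\mathbf Q_J\mathbf B(g)'\big]\Big|\le\frac{CR_K}{\sqrt J},
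$$

*where $C$ depends neither on $J$ nor on the sequence $K$.*

The matrix $\boldsymbol\Pi(g)$ explains the role of redundancy. In directions that carry a factor, the term $NT^\tau$ suppresses whatever has been placed in the blocks. In the other $m-r$ directions, LS rescales the small idiosyncratic average to unit size, together with its chance correlations. Near $g_0$, the matrix $\boldsymbol\Pi(g)$ is close to

$$
\boldsymbol\Pi=\boldsymbol\Sigma_{ee}^{-1}-\boldsymbol\Sigma_{ee}^{-1}\boldsymbol\Lambda'(\boldsymbol\Lambda\boldsymbol\Sigma_{ee}^{-1}\boldsymbol\Lambda')^{-1}\boldsymbol\Lambda\boldsymbol\Sigma_{ee}^{-1}.
$$

Define

$$
D^2=\max_{j,j'}(\boldsymbol\iota_j-\boldsymbol\iota_{j'})'\boldsymbol\Pi(\boldsymbol\iota_j-\boldsymbol\iota_{j'}),\qquad\Delta=\frac{2\sigma^2\sigma_e^2D^2\chi_1}{\gamma\phi\sqrt{1-\pi_0}} .
$$

The null space of $\boldsymbol\Pi$ is the column space of $\boldsymbol\Lambda'$. Hence $D>0$ exactly when $m\ge r+2$, or $m=r+1$ and $\boldsymbol\Lambda\mathbf 1\ne\mathbf 0$. In the one remaining case with $m>r$, the only redundant combination is the grand mean, which regrouping cannot alter.

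**Lemma 2.** *Let Assumptions 1–5 hold and $\boldsymbol\alpha=\mathbf 0$. For every $\epsilon>0$ there is $\delta>0$ such that, if $K\le\delta M$ and $R_K\asymp\sqrt T$, then w.p.a.1*

$$
\Big|\max_{g\in\mathcal G_K}s(g)-s_f-\Delta\frac{R_K}{\sqrt T}\Big|\le\epsilon\frac{R_K}{\sqrt T}.
$$

Together, the two lemmas locate the threshold.

**Theorem 1.** *Let Assumptions 1–5 hold and $\boldsymbol\alpha=\mathbf 0$.*

*(a) If $R_K=o(\sqrt T)$, then $\max_{g\in\mathcal G_K}|s(g)-s_f|=o_p(1)$.*

*(b) If $K=o(M)$ and $R_K/\sqrt T\to\nu\in(0,\infty)$, then*

$$
\max_{g\in\mathcal G_K}s(g)=s_f+\nu\Delta+o_p(1)\to_d\mathcal N(\nu\Delta,1).
$$

*(c) Let $D>0$. For any critical value $z$, we have $\mathbb P(\max_{\mathcal G_K}s(g)>z)\to1-\Phi(z)$ if and only if $R_K=o(\sqrt T)$. If $R_K/\sqrt T\to\infty$, this probability tends to one.*

Part (a) extends the null theory of MS from one grouping to any data-dependent choice from $\mathcal G_K$. Part (c) shows that this extension is the largest possible. The maximum is a function of the observed data, so a researcher who searches over $\mathcal G_K$ attains it. To first order, nothing is gained beyond exchanging series with extreme scores between two blocks. The persistence parameter $\tau$ affects neither the threshold nor $\Delta$.

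The theorem also tells us how fragile a non-rejection is. Let $K^*$ be the smallest $K$ for which $\max_{\mathcal G_K}s(g)>z$, with $K^*=M$ if there is none.

**Corollary 1.** *Under the conditions of Theorem 1, if $D>0$ and $M/\sqrt T\to\infty$, then*

$$
\frac{R_{K^*}}{\sqrt T}=\frac{\max(z-s_f,0)}{\Delta}+o_p(1).
$$

*In particular, $K^*/M\to_p0$.*

We next allow every grouping. Let $Z_1,Z_2,\dots$ be independent standard normal variables and define

$$
\Gamma_m=\sup_{\mathcal A}\sum_{l\ge1}\chi_l\,\mathrm{Var}\big(\mathbb E[Z_l|\mathcal A]\big).
$$

The supremum is over labels $\mathcal A$ that are uniform on $\{1,\dots,m\}$ and depend on the $Z_l$ in any way. Also let

$$
\omega_m=m\sum_{j=1}^m\Big[\Phi'\Big(\Phi^{-1}\big(\tfrac{j-1}m\big)\Big)-\Phi'\Big(\Phi^{-1}\big(\tfrac jm\big)\Big)\Big]^2 .
$$

This is the variance retained when a standard normal variable is grouped into $m$ equally likely intervals (compare Cox, 1957).

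**Theorem 2.** *Let Assumptions 1–4 hold with i.i.d. $e_{i,t}$, $\boldsymbol\alpha=\mathbf 0$ and $M/\sqrt T\to\nu\in(0,\infty)$. Suppose that $\tau<1/2$, or that $r=1$ and $M^{-1}\sum_i\lambda_i$ has a non-zero limit. Then*

$$
\max_{g\in\mathcal G_M}s(g)=s_f+\frac{\nu\sigma^2\Gamma_m}{\gamma\phi\sqrt{1-\pi_0}}+o_p(1).
$$

*Moreover, $\Gamma_m\ge\omega_m\chi_1$. Equality holds for every statistic if $m=2$, where $\omega_2=2/\pi$. It also holds for $s_2$ and every $m$, with*

$$
\chi_1=\frac1{\lambda_2^0}\sqrt{1-\frac{\pi_0}{\pi_2}},\qquad\pi_2=\pi_0+(1-\pi_0)\lambda_2^0 .
$$

For $\tau<1/2$, Theorem 2 requires no relation between $m$ and $r$. An unrestricted search can balance the loadings across the blocks and so create $m-1$ redundant averages, even if $g_0$ has none.

Our last result provides a remedy. We now allow any indexes $\widehat{\mathbf f}_t(\mathbf W)=\mathbf W'\mathbf x_t$ with

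$$
\mathbf W\in\mathcal W=\{\mathbf W\in\mathbb R^{M\times m}:\|\mathbf W\|^2\le C_W/M\},
$$

where $C_W\ge m^2$ is fixed. This class contains all groupings with arbitrary signs. For large enough $C_W$, it also contains bounded rescalings of the series and unequal or trimmed blocks whose sizes are at least a fixed share of $M$. Put $\overline{\boldsymbol\Lambda}(\mathbf W)=[\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_M]\mathbf W$. For a fixed $c_W>0$, let $\mathcal W_+$ be the subset on which $\overline{\boldsymbol\Lambda}(\mathbf W)\overline{\boldsymbol\Lambda}(\mathbf W)'\succeq c_W\mathbf I_r$.

With $\widehat{\mathbf z}_t=(\mathbf w_t',\widehat{\mathbf f}_t(\mathbf W)')'$ and $\mathbf P=\mathrm{diag}(\mathbf 0_{q\times q},\mathbf I_m)$, estimate the larger model by

$$
\widehat{\boldsymbol\delta}_t=\Big(\rho\mathbf P+\sum_{s<t}\widehat{\mathbf z}_s\widehat{\mathbf z}_s'\Big)^{-1}\sum_{s<t}\widehat{\mathbf z}_sy_{s+1}.
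$$

Let $s^\rho(\mathbf W)$ be (2.1) computed from the resulting forecasts. The penalty must satisfy

$$
\rho/\sqrt T\to\infty,\qquad T/M=O(\rho),\qquad\rho=o(T^{1+\tau}).\tag{3.1}
$$

The choice $\rho=T^{3/4}+T/M$ does so for every $\tau$ and all expansion rates of $M$ and $T$.

**Theorem 3.** *Let Assumptions 1, 2 and 6 hold. Suppose that $\max_{i,t}\mathbb Ee_{i,t}^2\le C$ and $\|\sum_{t=1}^T\mathbf e_t\mathbf e_t'\|_{sp}=O_p(T+M\sqrt T)$, and let $\rho$ satisfy (3.1).*

*(a) If $\boldsymbol\alpha^0=\mathbf 0$, then $\sup_{\mathbf W\in\mathcal W}|s^\rho(\mathbf W)-s_f|=o_p(1)$ and $s_f\to_d\mathcal N(0,1)$.*

*(b) For every $\boldsymbol\alpha^0$, $\sup_{\mathbf W\in\mathcal W_+}|s^\rho(\mathbf W)-s_f|=o_p(1)$.*

*(c) If $m=r$, part (b) also holds with $\rho=0$.*

The norm condition holds whenever $\|\mathbb E\mathbf e_t\mathbf e_t'\|_{sp}\le C$ and $\mathrm{Var}(\sum_{t\le T}e_{i,t}e_{i',t})\le CT$ for all $i,i'$. In particular, it follows from Assumption 3. Ridge estimation in factor models is familiar from De Mol, Giannone and Reichlin (2008), and Juodis (2022) regularises redundant CAs in panel estimation. The new feature here is uniformity over the weights.

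**Remark 1 (Number of factors).** Let $m=r$ and let Assumptions 4 and 5(a) hold. For small enough $\delta$ and $c_W$, every grouping in $\mathcal G_{\lfloor\delta M\rfloor}$ eventually belongs to $\mathcal W_+$. By Theorem 3(c), the unmodified tests then withstand $\delta M$ reclassifications for any $M$. Corollary 1 shows that a single redundant average can destroy this property.

**Remark 2 (Failure of the rank condition).** MS report a loss of power when the loadings average to zero in every block. The penalty allows the researcher to search for better weights. By Theorem 3, the test based on $\sup_{\mathcal W}s^\rho(\mathbf W)$ has the nominal size. It has at least the local power of $s_f$ whenever $\mathcal W_+$ is non-empty. For small $c_W$, this holds if $m\ge r$ and the eigenvalues of $M^{-1}\sum_i\boldsymbol\lambda_i\boldsymbol\lambda_i'$ lie in $[1/C,C]$: take the rows of $\mathbf W$ proportional to $(\boldsymbol\lambda_i',\mathbf 0')/M$.

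## 4 Numerical Illustration

We evaluate the limits in Theorem 2 at the tuning values of MS: $m=3$, $\pi_0=0.25$, $\mu_0=0.45$, $\lambda_1^0=1$ and $\lambda_2^0=0.65$. We take normal errors, so that $\phi=\sqrt2\sigma^2$. Here $\omega_3=0.793$, while $\gamma=0.1005$ for $s_1$ and $\gamma=0.7338$ for $s_2$ and $s_2^P$. For $s_2$, we have $\chi_1=1.251$. The trial functions $\psi=1$ and $\psi=\pi_2^{-1/2}\mathbb I(\kappa\le\pi_2)$ give $\chi_1\ge0.75$ for $s_1$ and $\chi_1\ge2.033$ for $s_2^P$.

| Statistic | Limiting mean | $\nu=0.25$ | $\nu=0.5$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|---|---|
| $s_1$ | $\ge4.83\,\nu$ | $\ge33$ | $\ge77$ | $\ge99$ | $\ge99$ |
| $s_2$ | $1.10\,\nu$ | 9 | 14 | 29 | 71 |
| $s_2^P$ | $\ge1.79\,\nu$ | $\ge11$ | $\ge22$ | $\ge55$ | $\ge97$ |
| Any, with penalty (3.1) | 0 | 5 | 5 | 5 | 5 |

*Table 1: Limiting size (%) of nominal 5% tests under the most favourable grouping, with $\nu=\lim M/\sqrt T$.*

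For orientation, the Euro Area panel used by MS has 118 series and 100 quarters, so that $M/\sqrt T=11.8$. The entries are asymptotic values computed from our formulas, and we have not assessed their finite-sample accuracy. They describe what a search could achieve and do not suggest that any published classification was obtained in this way.

## 5 Conclusion

Redundant CAs are harmless when the blocks are exogenous, but they make the tests sensitive to the choice of blocks. We have found the order of the number of reclassifications at which this sensitivity begins, together with the exact distortion. A ridge penalty removes the need for exogenous blocks without sacrificing local power. The analysis covers one-step forecasts, and the sharp thresholds are proved under Gaussian idiosyncratic components. The finite-sample choice of the penalty remains to be studied.

## 6 Appendix

### 6.1 Auxiliary Results

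We use three standard facts (Boucheron, Lugosi and Massart, 2013; Vershynin, 2018). Let $\mathbf n\in\mathbb R^d$ be centred Gaussian with $\|\mathrm{Var}(\mathbf n)\|_{sp}\le v$.

- **(G1)** If $F$ is 1-Lipschitz, then $\mathbb P(|F(\mathbf n)-\mathbb EF(\mathbf n)|>x)\le2e^{-x^2/(2v)}$. If $F$ is the largest coordinate, $v$ may be replaced by the largest coordinate variance.
- **(G2)** The expected largest coordinate does not decrease if the variances of all coordinate differences increase (Sudakov–Fernique).
- **(G3)** If $\|\mathbf A\|_{sp}\le1$, then $\mathbb P(|\mathbf n'\mathbf A\mathbf n-\mathbb E\mathbf n'\mathbf A\mathbf n|>x)\le2\exp[-c\min\{x^2/(v^2d),x/v\}]$ (Hanson–Wright).

Assumption 1 gives $\max_{t\le T}u_t^2=o_p(\sqrt T)$. Since $\mathcal G_0=\mathcal G_1$ and $R_1\to0$, we may take $K\ge1$. Counting gives

$$
\log|\mathcal G_K|\le\log\Big[\binom MKm^K\Big]\le CK\log(eM/K).\tag{A.1}
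$$

The first lemma rests on the classical updating identity for LS (Brown, Durbin and Evans, 1975; Lai and Wei, 1982). The link between out-of-sample loss and Wald statistics is due to Hansen and Timmermann (2015). We need a deterministic version, because a grouping chosen with hindsight destroys the martingale structure.

**Lemma A.1.** *Let $\mathbf A_{t+1}=\mathbf A_t+\mathbf r_t\mathbf r_t'$ and $\mathbf S_{t+1}=\mathbf S_t+\mathbf r_tv_{t+1}$ for $t\ge k_0$, with $\mathbf A_{k_0}$ positive definite. Define*

$$
c_t=\mathbf r_t'\mathbf A_t^{-1}\mathbf S_t,\qquad\ell_t=\mathbf r_t'\mathbf A_t^{-1}\mathbf r_t,\qquad V_t=\mathbf S_t'\mathbf A_t^{-1}\mathbf S_t,
$$

*and let $L=\sum_t\ell_t$, $\ell^*=\max_t\ell_t$ and $V^*=\max_{k_0\le t\le T}V_t$. Then $c_t^2\le\ell_tV_t$, $L\le\mathrm{tr}(\mathbf A_{k_0}^{-1}\mathbf A_T)$, $|\sum_tb_t(V_{t+1}-V_t)|\le CV^*$, and*

$$
\Big|\sum_tb_t\big[v_{t+1}^2-(v_{t+1}-c_t)^2\big]-\sum_tb_t(V_{t+1}-V_t)\Big|\le CL\big(\max_tv_{t+1}^2+\ell^*V^*\big).
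$$

*The same bounds hold with $a_t$ in place of $b_t$.*

**Proof.** The first three bounds follow from the Cauchy–Schwarz inequality, $\mathbf A_t\succeq\mathbf A_{k_0}$ and summation by parts, respectively. The Sherman–Morrison formula gives

$$
V_{t+1}-V_t=v_{t+1}^2-\frac{(v_{t+1}-c_t)^2}{1+\ell_t}.
$$

The $t$-th term of the difference is therefore at most $C\ell_t(v_{t+1}-c_t)^2\le2C\ell_t(v_{t+1}^2+\ell^*V^*)$ in absolute value. ∎

For any sequence of forecast errors $\widehat u_{2,t+1}$, write

$$
d_t=u_{t+1}-\widehat u_{2,t+1},\qquad G=\sum_tb_t\big[u_{t+1}^2-\widehat u_{2,t+1}^2+p\,d_t^2\big].
$$

**Lemma A.2.** *Let Assumptions 1, 2 and 6 hold. If $\boldsymbol\alpha=\mathbf 0$, then $s_f\to_d\mathcal N(0,1)$. Suppose that, uniformly over a family of forecasts, $G=O_p(\sqrt T)$ and either*

*(i) $\sum_td_t^2=o_p(\sqrt T)$, or*

*(ii) $\boldsymbol\alpha=\mathbf 0$, $\sum_td_t^2=O_p(\sqrt T)$ and $\max_td_t^2=o_p(\sqrt T)$.*

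*Then the statistic (2.1) equals $s_f+G/(\gamma\phi\sqrt n)+o_p(1)$ uniformly over the family.*

**Proof.** In both cases,

$$
\frac1n\sum_t(\widehat u_{2,t+1}^2-u_{t+1}^2)^2\le\frac1n\big(8\max_tu_{t+1}^2+2\max_td_t^2\big)\sum_td_t^2=o_p(1).
$$

The sample standard deviation is a seminorm, so $\widehat\phi=\phi+o_p(1)$ uniformly. With $d_{1,t}=u_{t+1}-\widetilde u_{1,t+1}$, the sum in (2.1) is

$$
U+G-2p\sum_tb_td_{1,t}d_t,\qquad U=\sum_t\big[a_t\widetilde u_{1,t+1}^2-b_tu_{t+1}^2+p\,b_td_{1,t}^2\big].
$$

Apply Lemma A.1 to the benchmark regression, with $\mathbf r_t=\mathbf w_t$ and $v_{t+1}=u_{t+1}+\boldsymbol\alpha'\mathbf f_t$. Then $d_{1,t}=c_t-\boldsymbol\alpha'\mathbf f_t$. Assumption 2 gives $L=O_p(1)$ and $V^*\le O_p(1)+2\sum_{s<T}(\boldsymbol\alpha'\mathbf f_s)^2$, where the last sum is $O_p(\sqrt T)$. Thus $\sum_td_{1,t}^2$ is $O_p(\sqrt T)$ in general and $O_p(1)$ under the null. By Cauchy–Schwarz, the cross term is $o_p(\sqrt T)$ in both cases.

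Summation by parts gives $\sum_ta_tu_{t+1}\boldsymbol\alpha'\mathbf f_t=O_p(T^{1/4})$. Lemma A.1 and $\sum_ta_t=\sum_tb_t$ now show that

$$
U-\sum_t(a_t-b_t)(u_{t+1}^2-\sigma^2)
$$

is $O_p(\sqrt T)$ in general and $o_p(\sqrt T)$ under the null. After division by $\sqrt n$, the displayed summands are martingale differences whose maximum tends to zero in $L^2$. Their sum of squares tends to $\gamma^2\phi^2$, by the ergodic theorem and summation by parts. The central limit theorem of McLeish (1974) gives the limit $\mathcal N(0,\gamma^2\phi^2)$.

Hence $U=O_p(\sqrt T)$, and (2.1) equals $(U+G)/(\gamma\phi\sqrt n)+o_p(1)$. For the infeasible forecasts, Lemma A.1 with $\mathbf r_t=\mathbf z_t$ and $v_{t+1}=u_{t+1}$ gives $\sum_td_t^2=O_p(1)$ and $G=o_p(\sqrt T)$. Therefore $s_f=U/(\gamma\phi\sqrt n)+o_p(1)$. ∎

**Lemma A.3.** *Let Assumptions 2 and 3 hold and $R_K=O(\sqrt T)$. Put $\boldsymbol\zeta_t(g)=(T^{-\tau/2}\mathbf z_t',\boldsymbol\xi_t(g)')'$ and $\boldsymbol\Omega(g)=\mathrm{diag}(\boldsymbol\Sigma_{ZZ},\boldsymbol\Sigma(g))$. Then*

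$$
\max_{g\in\mathcal G_K}\max_{t\le T}\Big\|\frac1T\sum_{s<t}\boldsymbol\zeta_s(g)\boldsymbol\zeta_s(g)'-\frac tT\boldsymbol\Omega(g)\Big\|=o_p(1).
$$

**Proof.** The map from $\mathbf e_t$ to $\boldsymbol\xi_t(g)$ has orthonormal rows. Hence $\boldsymbol\Sigma(g)$ and the covariance matrix of the stacked $\boldsymbol\xi_t(g)$ have eigenvalues in $[1/C,C]$. The partial sums increase in the order $\preceq$, so it suffices to treat $t=\lfloor\kappa T\rfloor$ for fixed $\kappa$.

Condition on $\{\mathbf z_t\}$ and work on the event $T^{-1-\tau}\sum_{s<T}\|\mathbf z_s\|^2\le C$. For fixed $g$ and $\epsilon$, (G1) and (G3) bound the probability of a deviation $\epsilon$ in the blocks involving $\boldsymbol\xi$ by $Ce^{-cT}$.

Passing to subsequences, we may assume that $K/M$ is bounded away from zero or tends to zero. In the first case $M=O(\sqrt T)$, and a union bound over at most $m^M$ groupings completes the proof.

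In the second case we use the deviation bound only for $g_0$. The stacked differences $\boldsymbol\xi_t(g)-\boldsymbol\xi_t(g_0)$ have a covariance matrix of spectral norm at most $CK/N$. By (G1) and (A.1),

$$
\max_{g\in\mathcal G_K}\sum_{t=1}^T\|\boldsymbol\xi_t(g)-\boldsymbol\xi_t(g_0)\|^2=O_p(KT/N+R_K)=o_p(T).
$$

Also, $\|\boldsymbol\Sigma(g)-\boldsymbol\Sigma(g_0)\|\le C\sqrt{K/N}$. The claim follows by Cauchy–Schwarz. ∎

### 6.2 Proofs of the Main Results

#### 6.2.1 Proof of Lemma 1

*Step 1: normalisation.* Write $(T^{-\tau/2}\mathbf w_t',\sqrt N\,\widehat{\mathbf f}_t(g)')'=\mathbf H'\boldsymbol\zeta_t(g)$. The matrix $\mathbf H$ has full column rank, and its last $m$ rows are $[\mathbf 0,\mathbf I_m]$. Let $\mathbf O=\mathbf H(\mathbf H'\boldsymbol\Omega(g)\mathbf H)^{-1/2}$, with last $m$ rows $\mathbf O_\xi$. Since $\mathbf O'\boldsymbol\Omega(g)\mathbf O=\mathbf I$, we have $\|\mathbf O\|\le C$. Partitioned inversion gives $\mathbf O_\xi\mathbf O_\xi'=\boldsymbol\Pi(g)$.

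LS forecasts are invariant to non-singular transformations of the regressors. Hence $d_t=c_t$ in Lemma A.1 for

$$
\mathbf r_t=\mathbf O'\boldsymbol\zeta_t(g),\quad v_{t+1}=u_{t+1},\quad\mathbf A_t=\sum_{s<t}\mathbf r_s\mathbf r_s',\quad\mathbf S_t=\sum_{s<t}\mathbf r_su_{s+1}.
$$

By Lemma A.3, uniformly in $g$ and $t$,

$$
\mathbf A_t=t\,\mathbf I+o_p(T).\tag{A.2}
$$

Taking differences gives $\max_t\|\mathbf r_t\|^2=o_p(T)$. Thus $L=O_p(1)$ and $\ell^*=o_p(1)$ uniformly.

*Step 2: partial sums.* Fix $J$ and condition on $\{u_t\}$. W.p.a.1, $T^{-1}\sum_{s\in I_l}u_{s+1}^2\le2\sigma^2/J$ for all $l$. Consider one coordinate of the Gaussian process

$$
t\mapsto T^{-1/2}\sum_{s\in I_l,\,s<t}\big(\boldsymbol\xi_s(g)-\boldsymbol\xi_s(g_0)\big)u_{s+1}.
$$

The variance of an increment is at most $CK/(NT)$ times the corresponding sum of the $u_{s+1}^2$. The increments are thus dominated by those of a Brownian motion run for total time $CK/(NJ)$. By (G2) and (G1), the absolute maximum exceeds $C\sqrt{K/(NJ)}\,(1+x)$ with probability at most $4e^{-x^2}$.

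Take $x^2$ to be a large multiple of $K\log(eM/K)$, which diverges, and use (A.1). W.p.a.1, all these processes are bounded by $C\sqrt{R_K/J}$, simultaneously in $g\in\mathcal G_K$ and $l$. The same comparison shows that the maximal partial sum of $T^{-1/2}\boldsymbol\xi_s(g_0)u_{s+1}$ is $O_p(1)$.

*Step 3: part (a).* Step 2 with $J=1$, Assumption 2 and (A.2) give $V^*=O_p(1+R_K)$ uniformly. By Lemma A.1, $\sum_td_t^2\le LV^*$, $\max_td_t^2\le\ell^*V^*$, and

$$
G=\sum_tb_t\big(V_{t+1}-V_t+p\,c_t^2\big)+o_p(\sqrt T)=O_p(R_K)+o_p(\sqrt T).\tag{A.3}
$$

Lemma A.2(ii) proves part (a).

*Step 4: part (b).* Let $\boldsymbol\Psi(\kappa)=\int_0^\kappa(\psi_1,\dots,\psi_J)'$, $\mathbf Y(\kappa)=\sigma\mathbf O_\xi'\mathbf B(g)\boldsymbol\Psi(\kappa)$ and $\kappa_t=t/T$. The function $\mathbf Y$ linearly interpolates the $\boldsymbol\xi$-part of $T^{-1/2}\mathbf S_t$ between the ends of the subperiods. As $R_K\to\infty$, Step 2 gives, w.p.a.1 and uniformly in $g$,

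$$
\|T^{-1/2}\mathbf S_t-\mathbf Y(\kappa_t)\|\le C\sqrt{R_K/J},\qquad\|\mathbf Y\|\le C\sqrt{R_K},\qquad\|\dot{\mathbf Y}\|\le C\sqrt{JR_K},
$$

where the dot denotes the derivative. Combining this with (A.2) yields

$$
\Big|V_t-\frac{\|\mathbf Y(\kappa_t)\|^2}{\kappa_t}\Big|\le\frac{CR_K}{\sqrt J},\qquad\Big\|\sqrt T\mathbf A_t^{-1}\mathbf S_t-\frac{\mathbf Y(\kappa_t)}{\kappa_t}\Big\|\le C\sqrt{\frac{R_K}J}.
$$

Summation by parts and the first bound give

$$
\sum_tb_t(V_{t+1}-V_t)=\int_{\pi_0}^1b\,\frac{d}{d\kappa}\Big(\frac{\|\mathbf Y\|^2}{\kappa}\Big)d\kappa+O(R_K/\sqrt J)+o_p(R_K).
$$

Since $T^{-1}\sum_t\|\mathbf r_t\|^2\le C$, the second bound gives

$$
\sum_tb_tc_t^2=\frac1T\sum_tb_t\frac{(\mathbf r_t'\mathbf Y(\kappa_t))^2}{\kappa_t^2}+O(R_K/\sqrt J).
$$

The matrices $b_t\mathbf Y(\kappa_t)\mathbf Y(\kappa_t)'/\kappa_t^2$ have total variation $O(\sqrt JR_K)$. By summation by parts and (A.2), we can replace $\mathbf r_t\mathbf r_t'$ by $\mathbf I$ at a cost $o_p(R_K)$. The leading term is therefore $\int b\,\|\mathbf Y\|^2\kappa^{-2}d\kappa+o_p(R_K)$.

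Insert both expressions in (A.3). The integrals add up to the sum of $Q$ over the coordinates of $\dot{\mathbf Y}$, which is $\sigma^2\mathrm{tr}[\boldsymbol\Pi(g)\mathbf B(g)\mathbf Q_J\mathbf B(g)']$. Lemma A.2 and $R_K\asymp\sqrt T$ finish the proof. ∎

#### 6.2.2 Proof of Lemma 2

Fix $J$ and a small $\eta>0$. We choose $\delta$ small in terms of these two numbers. Put $x_0=\sigma_e\sqrt{2\log(eM/K)}$, so that $K^2x_0^2/N=2\sigma_e^2R_K$. Note that $K\to\infty$, because $R_K\to0$ for bounded $K$.

*Step 1: the matrix $\boldsymbol\Pi(g)$.* Suppressing $g$ on the right, the Woodbury formula reads

$$
\boldsymbol\Pi(g)=\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma^{-1}\overline{\boldsymbol\Lambda}'\big[(NT^\tau\boldsymbol\Sigma_{f.w})^{-1}+\overline{\boldsymbol\Lambda}\boldsymbol\Sigma^{-1}\overline{\boldsymbol\Lambda}'\big]^{-1}\overline{\boldsymbol\Lambda}\boldsymbol\Sigma^{-1}.\tag{A.4}
$$

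On $\mathcal G_K$, we have $\|\overline{\boldsymbol\Lambda}(g)-\boldsymbol\Lambda\|\le C\delta+o(1)$ and $\|\boldsymbol\Sigma(g)-\boldsymbol\Sigma_{ee}\|\le C\sqrt\delta+o(1)$. Since $\boldsymbol\Lambda$ has rank $r$, eventually $\|\boldsymbol\Pi(g)-\boldsymbol\Pi\|\le\eta$ on $\mathcal G_K$.

*Step 2: the law of the scores.* Given $\{u_t\}$, the scores are jointly Gaussian. The $J$ coefficient vectors that define them have disjoint supports and norms tending to one. Hence their joint covariance matrix has eigenvalues in $[c,C]$ w.p.a.1.

For $k\ge1$, the contribution of lag $k$ to $\mathrm{Cov}(h_{i,l},h_{i,l'}|u)$ is at most $CJ\varrho_kT^{-1}|\sum u_{t+1}u_{t+k+1}|$ in absolute value. The sum runs over a non-random interval that does not depend on $i$, and its second moment is at most $\sigma^4T$. Summing over $k$ gives

$$
\max_i\|\mathrm{Var}(\mathbf h_i|u)-\sigma_i^2\mathbf I_J\|=o_p(1).
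$$

Expectations in the next two steps are conditional on $\{u_t\}$.

*Step 3: an upper bound on the largest scores.* Let $F=\max_{|S|=K}K^{-1}\sum_{i\in S}\|\mathbf h_i\|$ and $\vartheta=1/(2(1+\eta)\sigma_e^2)$. By Jensen's inequality and Step 2,

$$
e^{\vartheta(\mathbb EF)^2}\le K^{-1}\sum_{i=1}^M\mathbb Ee^{\vartheta\|\mathbf h_i\|^2}\le C_{J,\eta}M/K .
$$

For small $\delta$, this gives $\mathbb EF\le(1+\eta)x_0$. The function $F$ is $K^{-1/2}$-Lipschitz, so $F\le(1+2\eta)x_0$ w.p.a.1 by (G1).

*Step 4: a matching supply of large scores.* Let $\mathbf v$ be a unit eigenvector of $\mathbf Q_J$ for $\chi_1^{(J)}\ge Q(1)>0$. Let $n_j$ count the series in block $j$ of $g_0$ with $\mathbf v'\mathbf h_i>(1-3\eta)x_0$. By Assumption 5(b) and Step 2, for small $\delta$,

$$
\mathbb En_j\ge c_\eta N\Big[1-\Phi\Big(\tfrac{1-3\eta}{1-2\eta}\sqrt{2\log(eM/K)}\Big)\Big]\ge2K .
$$

Let $\mathbf C$ be the correlation matrix of the $\mathbf v'\mathbf h_i$ in this block. Expand each indicator in orthonormal Hermite polynomials, and collect the coefficients of degree $k$ in $\mathbf a_k$. Then $\mathrm{Var}(n_j)=\sum_{k\ge1}\mathbf a_k'\mathbf C^{\circ k}\mathbf a_k$, where $\mathbf C^{\circ k}$ is the entrywise power. Schur's product theorem gives $\mathbf C^{\circ k}\preceq\|\mathbf C\|_{sp}\mathbf I$, so $\mathrm{Var}(n_j)\le C\,\mathbb En_j$. By Chebyshev's inequality, $n_j\ge K$ w.p.a.1. The same holds with $-\mathbf v$ in place of $\mathbf v$.

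*Step 5: optimisation.* We have $\mathbf B(g_0)=O_p(1)$ and

$$
\mathbf B(g)=\mathbf B(g_0)+N^{-1/2}\sum_i(\boldsymbol\iota_{g(i)}-\boldsymbol\iota_{g_0(i)})\mathbf h_i' .
$$

By Step 3, $\|\mathbf B(g)\|^2\le CR_K$. Replacing $\boldsymbol\Pi(g)$ by $\boldsymbol\Pi$ in Lemma 1(b) therefore costs at most $C\eta R_K$. By the triangle inequality,

$$
\mathrm{tr}[\boldsymbol\Pi\mathbf B\mathbf Q_J\mathbf B']\le\chi_1^{(J)}\|\boldsymbol\Pi^{1/2}\mathbf B\|^2\le2\sigma_e^2D^2\chi_1^{(J)}(1+2\eta)^2R_K+o_p(R_K).
$$

For the converse, take blocks $j\ne j'$ that attain $D$. Exchange $\lfloor K/2\rfloor$ series of block $j$ having $\mathbf v'\mathbf h_i>(1-3\eta)x_0$ with as many series of block $j'$ having $\mathbf v'\mathbf h_i<-(1-3\eta)x_0$. For the resulting grouping,

$$
\mathbf B(g)-\mathbf B(g_0)=N^{-1/2}Kx_0(\boldsymbol\iota_{j'}-\boldsymbol\iota_j)\overline{\mathbf h}',\qquad\|\overline{\mathbf h}\|\le1+2\eta,\quad\mathbf v'\overline{\mathbf h}\ge1-4\eta .
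$$

Thus $\|\overline{\mathbf h}-\mathbf v\|^2\le C\eta$, and the trace is at least $2\sigma_e^2D^2\chi_1^{(J)}R_K-C\sqrt\eta R_K$ w.p.a.1.

By Lemma 1(b), the error in Lemma 2 is at most

$$
C\big(J^{-1/2}+|\chi_1^{(J)}-\chi_1|+\sqrt\eta\big)R_K/\sqrt T,
$$

with $C$ free of $J$ and $\eta$. Choose $J$ large and $\eta$ small. ∎

#### 6.2.3 Proofs of Theorem 1 and Corollary 1

Parts (a) and (b) follow from Lemmas 1(a) and 2. For $\nu>0$, let $K(\nu)$ be the smallest integer with $R_{K(\nu)}\ge\nu\sqrt T$, when it exists. Then $K(\nu)\to\infty$. Since $R_K/R_{K-1}\le K^2/(K-1)^2$, we have $R_{K(\nu)}/\sqrt T\to\nu$. Also $(K/M)^2\le R_K/R_M$, so $K(\nu)=o(M)$ if $M/\sqrt T\to\infty$.

Suppose that $R_K/\sqrt T\to\infty$. Then $M/\sqrt T\to\infty$, and $K\ge K(\nu)$ eventually for every $\nu$. Part (b) gives $\max_{\mathcal G_K}s(g)\ge s_f+\nu\Delta+o_p(1)$. As $\nu$ is arbitrary, the rejection probability tends to one.

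Suppose only that $R_K\ne o(\sqrt T)$. Along a subsequence, $R_K\ge\nu\sqrt T$ for some $\nu>0$. Take $\delta$ from Lemma 2 with $\epsilon=\Delta/2$, and put $K'=\min\{K(\nu),\lfloor\delta M\rfloor\}\le K$. Eventually $R_{\lfloor\delta M\rfloor}\ge\delta^2R_M/2\ge\delta^2\nu\sqrt T/2$, so $R_{K'}\asymp\sqrt T$. Lemma 2 gives $\max_{\mathcal G_K}s(g)\ge s_f+c$ w.p.a.1 along the subsequence. The rejection probability therefore cannot converge to $1-\Phi(z)$. This proves part (c).

For the corollary, $\nu\mapsto\max_{\mathcal G_{K(\nu)}}s(g)-s_f$ is non-decreasing and converges in probability to $\nu\Delta$ for each $\nu>0$. The convergence is thus uniform on compact subsets of $(0,\infty)$, as is that of $R_{K(\nu)}/\sqrt T$. Put $\nu^*=\max(z-s_f,0)/\Delta=O_p(1)$ and fix $\epsilon>0$. W.p.a.1, $K^*\le K(\nu^*+\epsilon)$, and $K^*>K(\nu^*-\epsilon)$ whenever $\nu^*>2\epsilon$. Hence $|R_{K^*}/\sqrt T-\nu^*|\le3\epsilon$ w.p.a.1. ∎

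#### 6.2.4 Proof of Theorem 2

By scale invariance, let $\mathrm{Var}(e_{i,t})=1$, so that $\boldsymbol\Sigma(g)=\mathbf I_m$. Lemma 1(b) applies with $K=M$. Given $\{u_t\}$, the scores are i.i.d. normal with covariance $\mathbf I_J+o_p(1)$. We replace them by their standardised versions $\mathbf Z_i\sim\mathcal N(\mathbf 0,\mathbf I_J)$. This changes the trace by $o_p(M)$ uniformly, because $\|\mathbf B(g)\|^2\le\sum_i\|\mathbf h_i\|^2=O_p(M)$. Row $j$ of $\mathbf B(g)$ becomes $\sqrt N\,\overline{\mathbf Z}_j'$, where $\overline{\mathbf Z}_j$ is the mean in block $j$.

Let $\Gamma_m^{(J)}$ be $\Gamma_m$ with $\chi_l^{(J)}$ in place of $\chi_l$. Apply Bessel's inequality to each of $m-1$ orthonormal centred functions of $\mathcal A$. This gives $\sum_l\mathrm{Var}(\mathbb E[Z_l|\mathcal A])\le m-1$, so $\Gamma_m^{(J)}\to\Gamma_m$. It therefore suffices to prove, for fixed $J$, that

$$
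M^{-1}\max_g\mathrm{tr}[\boldsymbol\Pi(g)\mathbf B(g)\mathbf Q_J\mathbf B(g)']\to_p\Gamma_m^{(J)}.\tag{A.5}
$$

*Upper bound.* Let $\mathbf Q_J^+$ be the positive part of $\mathbf Q_J$. Since $\mathbf 0\preceq\boldsymbol\Pi(g)\preceq\mathbf I_m$, the normalised trace is at most $m^{-1}\sum_j\overline{\mathbf Z}_j'\mathbf Q_J^+\overline{\mathbf Z}_j$.

The empirical law of the $\mathbf Z_i$ converges to $\mathcal N(\mathbf 0,\mathbf I_J)$ in the Wasserstein-1 distance. Given the sample, we can thus couple a uniform index $I$ with a standard normal vector $\mathbf Z$ so that $\mathbb E\|\mathbf Z-\mathbf Z_I\|=\epsilon_M=o_p(1)$. For any $g$, the label $\mathcal A=g(I)$ is uniform and $\|\mathbb E[\mathbf Z|\mathcal A=j]-\overline{\mathbf Z}_j\|\le m\epsilon_M$. This proves the upper bound in (A.5).

*Lower bound.* We must sort the scores while balancing the loadings. Fix $\eta\in(0,1)$. In the eigenbasis of $\mathbf Q_J$, take a label $\mathcal A$ that comes within $\eta$ of $\Gamma_m^{(J)}$. Draw the coordinates of $\mathbf Z$ with non-positive eigenvalues independently of $\mathcal A$ and of the other coordinates. Then $\boldsymbol\mu_j=\mathbb E[\mathbf Z|\mathcal A=j]$ satisfies

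$$
m^{-1}\sum_j\boldsymbol\mu_j'\mathbf Q_J\boldsymbol\mu_j\ge\Gamma_m^{(J)}-\eta .
$$

Let $\mathbf v_j\in\mathbb R^M$ have entries $\mathbb P(\mathcal A=j|\mathbf Z=\mathbf Z_i)-1/m$. These entries are independent, centred and bounded by one. Let $\mathbf L$ have rows $(1,\boldsymbol\lambda_i')$, and put

$$
\mathbf T=\mathbf L(\mathbf L'\mathbf L+\log^2\!M\,\mathbf I)^{-1}\mathbf L' .
$$

We have $(\mathbf T^2)_{ii}\le\mathbf T_{ii}\le C/\log^2M$. By Hoeffding's inequality and a union bound, $\max_{i,j}|(\mathbf T\mathbf v_j)_i|=o_p(1)$. Consequently,

$$
p_{ij}=1/m+(1-\eta)(\mathbf v_j-\mathbf T\mathbf v_j)_i
$$

is w.p.a.1 a non-negative array with unit row sums.

The vector $\mathbf L'(\mathbf v_j-\mathbf T\mathbf v_j)=\log^2\!M\,(\mathbf L'\mathbf L+\log^2\!M\,\mathbf I)^{-1}\mathbf L'\mathbf v_j$ has second moment at most $(r+1)\log^2M$. With $\overline{\boldsymbol\lambda}=M^{-1}\sum_i\boldsymbol\lambda_i$, this and the law of large numbers give

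$$
\sum_ip_{ij}(1,\boldsymbol\lambda_i')=N(1,\overline{\boldsymbol\lambda}')+O_p(\log M),\qquad\frac1N\sum_ip_{ij}\mathbf Z_i=(1-\eta)\boldsymbol\mu_j+o_p(1).\tag{A.6}
$$

We round the array by the usual vertex argument (compare Beck and Fiala, 1981). Consider the polytope of non-negative arrays with unit row sums and the same values of the $m(1+r+J)$ sums in (A.6). A vertex has at most $M+m(1+r+J)$ positive entries, so at most $m(1+r+J)$ of its rows are fractional. Assign those rows arbitrarily, and then move $O_p(\log M)$ series to equalise the block sizes. As $\max_i\|\mathbf Z_i\|=O_p(\sqrt{\log M})$, we obtain a grouping $g$ with

$$
\overline{\boldsymbol\Lambda}(g)=\overline{\boldsymbol\lambda}\mathbf 1'+O_p(\log M/M),\qquad\overline{\mathbf Z}_j=(1-\eta)\boldsymbol\mu_j+o_p(1).
$$

Let $\mathbf M_{\mathbf 1}=\mathbf I_m-\mathbf 1\mathbf 1'/m$. Since $\mathbf 1'\mathbf B(g)=N^{-1/2}\sum_i\mathbf Z_i'$, we have $\mathbf B(g)=\mathbf M_{\mathbf 1}\mathbf B(g)+O_p(1)$. If $\tau<1/2$, the inequality $\mathbf I-\boldsymbol\Pi(g)\preceq NT^\tau\overline{\boldsymbol\Lambda}(g)'\boldsymbol\Sigma_{f.w}\overline{\boldsymbol\Lambda}(g)$ gives

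$$
\|\mathbf M_{\mathbf 1}(\mathbf I-\boldsymbol\Pi(g))\mathbf M_{\mathbf 1}\|=O_p(T^\tau\log^2M/M)=o_p(1).
$$

In the other case of the theorem, (A.4) gives $\boldsymbol\Pi(g)\to_p\mathbf M_{\mathbf 1}$, so the left side is again $o_p(1)$. We may therefore replace $\boldsymbol\Pi(g)$ by $\mathbf I$ in (A.5). The normalised trace is then at least $(1-\eta)^2(\Gamma_m^{(J)}-\eta)+o_p(1)$. Letting $\eta\to0$ proves (A.5).

*Evaluation of $\Gamma_m$.* Labelling by the $m$ quantile intervals of $Z_1$ gives $\Gamma_m\ge\omega_m\chi_1$.

If $m=2$, code the label as $\pm1$. Then

$$
\sum_l\mathrm{Var}(\mathbb E[Z_l|\mathcal A])=\sup_{\sum v_l^2=1}\Big(\mathbb E\Big[\mathcal A\sum_lv_lZ_l\Big]\Big)^2\le2/\pi=\omega_2 .
$$

For general $m$, $\mathrm{Var}(\mathbb E[Z_1|\mathcal A])^{1/2}$ is the maximum of $\mathbb E[Z_1h(\mathcal A)]$ subject to $\mathbb Eh(\mathcal A)^2=1$. For each $h$, the monotone coupling maximises this expectation, and it uses quantile intervals. Thus $\mathrm{Var}(\mathbb E[Z_1|\mathcal A])\le\omega_m$, which gives equality whenever $\chi_2=0$.

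For $s_2$, integration yields $Q(\psi)=[\Psi(\pi_2)^2/\pi_2-\Psi(\pi_0)^2/\pi_0]/\lambda_2^0$. The bracket is the form of the difference of the projections on two unit vectors with inner product $\sqrt{\pi_0/\pi_2}$. Its non-zero eigenvalues are $\pm\sqrt{1-\pi_0/\pi_2}$. ∎

#### 6.2.5 Proof of Theorem 3

All bounds below are uniform over $\mathcal W$ in part (a) and over $\mathcal W_+$ in part (b). Choose $\boldsymbol\beta=\boldsymbol\beta(\mathbf W)$ with $\overline{\boldsymbol\Lambda}(\mathbf W)\boldsymbol\beta=\boldsymbol\alpha$ and $\|\boldsymbol\beta\|\le C\|\boldsymbol\alpha\|$. Under the null, $\boldsymbol\beta=\mathbf 0$ serves for every $\mathbf W$. By (3.1), $\rho\|\boldsymbol\beta\|^2=o(\sqrt T)$.

Write $\widehat{\mathbf z}_t=\mathbf H'\mathbf z_t+\boldsymbol\varepsilon_t$, where now $\mathbf H=\mathrm{diag}(\mathbf I_q,\overline{\boldsymbol\Lambda}(\mathbf W))$ and $\boldsymbol\varepsilon_t=(\mathbf 0',\mathbf e_t'\mathbf W)'$. With $\boldsymbol\delta^*=(\boldsymbol\theta',\boldsymbol\beta')'$ and $\eta_t=\boldsymbol\beta'\mathbf W'\mathbf e_t$,

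$$
y_{t+1}=\boldsymbol\delta^{*\prime}\widehat{\mathbf z}_t+v_{t+1},\qquad v_{t+1}=u_{t+1}-\eta_t .
$$

Apply Lemma A.1 with $\mathbf r_t=\widehat{\mathbf z}_t$ and

$$
\mathbf A_t=\rho\mathbf P+\sum_{s<t}\widehat{\mathbf z}_s\widehat{\mathbf z}_s',\qquad\mathbf S_t=-\rho\mathbf P\boldsymbol\delta^*+\sum_{s<t}\widehat{\mathbf z}_sv_{s+1}.
$$

Then $\widehat u_{2,t+1}=v_{t+1}-c_t$ and $d_t=\eta_t+c_t$.

*Step 1: leverage.* The norm condition and (3.1) give

$$
\sum_{s<T}\boldsymbol\varepsilon_s\boldsymbol\varepsilon_s'\preceq\varpi\rho\mathbf P\tag{A.7}
$$

for a variable $\varpi=O_p(1)$ that does not depend on $\mathbf W$. In particular, $\sum_{s<T}\eta_s^2\le\varpi\rho\|\boldsymbol\beta\|^2=o_p(\sqrt T)$.

Let $\mathbf A_t^0=\rho\mathbf P+\mathbf H'\sum_{s<t}\mathbf z_s\mathbf z_s'\mathbf H$. By (A.7) and $(x+y)^2\le2x^2+2y^2$, each of $\mathbf A_t$ and $\mathbf A_t^0$ is at most $2+2\varpi$ times the other. Assumption 2 gives $\mathbf A_T^0\preceq C\mathbf A_{k_0}^0$ w.p.a.1. Hence $\ell^*\le L=O_p(1)$.

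*Step 2: the bound on $V^*$.* Write $\|\mathbf x\|_t^2=\mathbf x'\mathbf A_t^{-1}\mathbf x$. Since $\mathbf A_t\succeq\rho\mathbf P$, we have $\|\mathbf P\mathbf x\|_t^2\le\|\mathbf P\mathbf x\|^2/\rho$. The four components of $\mathbf S_t$ satisfy

$$
\begin{aligned}
\|\rho\mathbf P\boldsymbol\delta^*\|_t^2&\le\rho\|\boldsymbol\beta\|^2=o(\sqrt T),\\
\Big\|\sum_{s<t}\widehat{\mathbf z}_s\eta_s\Big\|_t^2&\le\sum_{s<T}\eta_s^2=o_p(\sqrt T),\\
\Big\|\mathbf H'\sum_{s<t}\mathbf z_su_{s+1}\Big\|_t^2&\le(2+2\varpi)\Big\|\Big(\sum_{s<t}\mathbf z_s\mathbf z_s'\Big)^{-1/2}\sum_{s<t}\mathbf z_su_{s+1}\Big\|^2=O_p(1),\\
\Big\|\sum_{s<t}\boldsymbol\varepsilon_su_{s+1}\Big\|_t^2&\le\frac{C_W}{\rho M}\max_{t\le T}\Big\|\sum_{s<t}\mathbf e_su_{s+1}\Big\|^2=O_p(T/\rho).
\end{aligned}
$$

The second and third lines use the fact that a penalised projection is a contraction. The last uses Doob's inequality for a martingale that does not involve $\mathbf W$. As $T/\rho=o(\sqrt T)$, we conclude that $V^*=o_p(\sqrt T)$.

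*Step 3: the statistic.* We now have $\sum_td_t^2\le2\sum_t\eta_t^2+2LV^*=o_p(\sqrt T)$ and $\max_tv_{t+1}^2=o_p(\sqrt T)$. Lemma A.1 gives $\sum_tb_t(v_{t+1}^2-\widehat u_{2,t+1}^2)=o_p(\sqrt T)$. Further,

$$
\sum_tb_t(u_{t+1}^2-v_{t+1}^2)=2\boldsymbol\beta'\mathbf W'\sum_tb_t\mathbf e_tu_{t+1}-\sum_tb_t\eta_t^2=O_p(\|\boldsymbol\alpha\|\sqrt T)+o_p(\sqrt T).
$$

Thus $G=o_p(\sqrt T)$, and Lemma A.2(i) proves parts (a) and (b).

*Step 4: part (c).* If $m=r$, then $\mathbf H$ is square, with a uniformly bounded inverse on $\mathcal W_+$. Even without a penalty, $\mathbf A_t^0\succeq cT^{1+\tau}\mathbf I$ w.p.a.1. Inequality (A.7) holds with $\rho_*=T^{3/4}+T/M=o(T)$ in place of $\rho$. Since $\mathbf A_t\succeq\mathbf A_t^0/2-\sum_{s<t}\boldsymbol\varepsilon_s\boldsymbol\varepsilon_s'$, both $\mathbf A_t$ and $\mathbf A_t^0$ dominate $\rho_*\mathbf P$ w.p.a.1. The bounds in Steps 1–3 therefore hold with $\rho_*$, and the component $\rho\mathbf P\boldsymbol\delta^*$ is absent. ∎
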